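# Minimax limits of hierarchical heterogeneity analysis under a fallible rough structure

Claude

*Autonomous unpublished manuscript*

Hierarchical heterogeneity analysis looks for molecular sub-subgroups inside rough subgroups that are taken as known. In practice, the rough subgroups are assigned by readers who make mistakes, and we determine what these mistakes cost. Suppose that rough subgroup $g$ contains $L_g$ sub-subgroups. Each subject is classified by $t$ conditionally independent readers, whose unknown error probabilities are bounded by a small positive constant. We assume fixed dimension, known $L_g$, random memberships with proportions bounded below, a nondegenerate bounded design, and Gaussian noise. No separation is imposed on the imaging coefficients.

If reading errors may depend on the sub-subgroup and gene coefficients may be arbitrarily close, the minimax rate for the gene coefficients of subgroup $g$ is $n^{-1/(2D)}$, where $D=2L_g-1+\sum_{h\ne g}(2L_h-t)_+$. If errors depend only on the rough subgroup, the exponent for one reader is given by a number partitioning problem, and two readers restore the error-free rate. We also obtain the sharp dependence on the separation of the gene coefficients, and the signal strength needed for feature selection. All lower bounds hold even when the exact list of important genes is supplied.

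**KEYWORDS**
feature selection, heterogeneity analysis, minimax lower bound, misclassification, prior information

## 1 | INTRODUCTION

Supervised heterogeneity analysis divides subjects into subgroups with different regression coefficients, typically by a finite mixture of regressions[1] or by penalized fusion.[2] In cancer studies, the subgroups can be nested, with pathological images giving a rough partition that omics data then refine.[3]

Han et al[4] recently proposed a sparse hierarchical analysis with two kinds of prior knowledge: the rough partition, and a list of candidate genes mined from the literature. Their theorem provides a local minimizer whose error is of order $(1-\tau)(\log n/n)^{1/2}$ when the dimension and the number of sub-subgroups are fixed. Here $\tau$ is the weight given to the gene list. Their procedure is designed to tolerate a wrong list.

The rough partition, however, is trusted completely, although it comes from a pathologist or a preliminary analysis. This raises three questions. Can the guarantee be made robust to errors in the partition? Can a good gene list compensate for them? If not, how many independent readings are needed?

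Two lines of work are closest to these questions. The first concerns unlabeled mixtures. The optimal rate for $L$ unseparated components is $n^{-1/(4L-2)}$, as shown by Heinrich and Kahn[5] and developed through moment comparison by Wu and Yang[6] and Doss et al.[7] The dependence on separation also appears in super-resolution.[8] Le et al[9] recently gave configuration-dependent rates, and Khalili et al[10] proved selection consistency for overspecified mixtures of regressions. Results of this type cover two extremes, in which the rough labels are either perfect or absent.

The second line concerns misclassification. Error rates can be identified from repeated readings or instruments,[11-13] and estimation guarantees are available.[14,15] Hahn and Xia[16] observed that a mixture representation can identify a regression from one misclassified label. To our knowledge, neither line gives minimax rates for weakly separated components nested within misclassified groups.

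This article supplies such rates. First, when reading errors may depend on the sub-subgroup, we find the exact exponent for every number of readers. For two rough subgroups with two sub-subgroups each, the structure used by Han et al, an arbitrarily small fixed error bound changes the rate from $n^{-1/6}$ to $n^{-1/12}$. Exactly four readers are needed to restore it. Second, when errors depend only on the rough subgroup, the exponent for one reader is determined by the most even way of splitting the other rough subgroups into two sets. In this case, we also find the sharp dependence on the error bound. Finally, the same rates are the signal thresholds for sub-subgroup-specific feature selection, and an exact gene list does not improve their order.

## 2 | METHODS

### 2.1 | Data and reading models

Let $\mathcal H_1,\dots,\mathcal H_{K_1}$ be a known partition of $\{1,\dots,K_2\}$, with $K_1\ge2$ and $L_g=|\mathcal H_g|\ge1$. Subject $i$ has deterministic imaging features $X_i\in\mathbb R^q$ and gene features $Z_i\in\mathbb R^p$. Its latent sub-subgroup $U_i$ equals $k$ with probability $w_k$. The response follows the hierarchical model of Han et al,
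$$Y_i=X_i^{\mathrm T}\xi_g+Z_i^{\mathrm T}\alpha_k+\epsilon_i\qquad\text{when }U_i=k\in\mathcal H_g .$$
Instead of $g$, we observe $t\ge1$ readings $R_i\in\{1,\dots,K_1\}^t$, with
$$\Pr(R_i=r\mid U_i=k)=\Gamma_k(r):=\prod_{j=1}^t\Gamma_k^{(j)}(r_j).$$
We call the unknown probability vector $\Gamma_k^{(j)}$ a *profile* of reader $j$. The pairs $(U_i,R_i)$, $i=1,\dots,n$, are independent and identically distributed (iid), and independent of the errors $\epsilon_i$.

Write $\theta=(w,\xi,\alpha,\Gamma)$. Given an error bound $\eta\ge0$ and a separation $d\ge0$, we require
$$\|\xi_g\|_2\le1,\quad\|\alpha_k\|_2\le1,\quad w_k\ge\pi_0,\quad\min_{k\ne l}\|\alpha_k-\alpha_l\|_2\ge d,\quad\Gamma_k^{(j)}(g)\ge1-\eta\ \ (k\in\mathcal H_g).$$
We consider two parameter spaces $\Theta$.

- **Model S** contains all such $\theta$. Some sub-subgroups may be misread more often than others.
- **Model G** also requires that $\Gamma_k^{(j)}$ be the same for all $k$ in the same rough subgroup.

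When $\eta=0$, both reduce to a known rough structure.

The loss $\ell_g(\theta,\theta')$ is the Euclidean Hausdorff distance between $\{\alpha_k:k\in\mathcal H_g\}$ and $\{\alpha'_k:k\in\mathcal H_g\}$. The minimax risk is
$$\mathcal R_g=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathrm E_\theta\,\ell_g(\tilde\theta,\theta).$$

*Remark 1.* As in Han et al, no separation is imposed on the $\xi_g$. Our lower bounds use this freedom by setting every $\xi_g=0$. By continuity, merely requiring the $\xi_g$ to be distinct would not change the rates.

### 2.2 | Reading-stratified moment estimation

For a reading vector $r$ and a multi-index $a$ with $|a|\le2K_2$, define
$$m_{r,a}(\theta)=\sum_kw_k\Gamma_k(r)\alpha_k^a,\qquad\Delta(\theta,\theta')=\max_{r,a}|m_{r,a}(\theta)-m_{r,a}(\theta')|.$$
Let $V_i$ be the vector of all monomials in $(X_i,Z_i)$ of degree at most $2K_2$.

**Step 1: Moment step.** Regress $Y_i^{|a|}\mathbb I\{R_i=r\}$ on $V_i$ by least squares. Multiply the fitted coefficient of $Z_i^a$ by $a!/|a|!$ to obtain $\hat m_{r,a}$.

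**Step 2: Matching step.** Let $\hat\theta$ be a measurable minimizer of $\max_{r,a}|m_{r,a}(\theta)-\hat m_{r,a}|$ over the compact set $\Theta$.

This estimator uses the constants defining $\Theta$. Its purpose is to show that the lower bounds are attained.

## 3 | STATISTICAL PROPERTIES

**Condition 1.** The numbers $K_2,t,q,p$ are fixed. All entries of $X_i$ and $Z_i$ lie in $[-M_0,M_0]$. The smallest eigenvalue of $n^{-1}\sum_iV_iV_i^{\mathrm T}$ is at least $C_1>0$.

**Condition 2.** The errors $\epsilon_i$ are iid $N(0,1)$.

**Condition 3.** We have $0<\pi_0\le\pi_*$ and $0\le\eta\le\pi_0/16$, where $\pi_*>0$ is a sufficiently small constant depending only on $K_2$ and $t$.

The eigenvalue bound is used only for the upper bounds. For suitable $C_1$, it holds with probability tending to one when the features are iid with a density on a bounded set. Normality is used only for the lower bounds. The upper bounds hold for iid errors of unknown law with a bounded moment of order $4K_2$. Condition 3 keeps all sub-subgroups of comparable size and makes misread subjects a small minority.

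Unless stated otherwise, positive constants $c,C,d_0$ depend only on $K_2,t,q,p,M_0,C_1,\pi_0$. For an integer $D\ge1$ and $y>0$, let $\Psi_D(y,d)$ be the solution $x>0$ of $x\max(x,d)^{D-1}=y$. Explicitly,
$$\Psi_D(y,d)=y\,\max(d,y^{1/D})^{1-D}.$$

Let $F_g=K_2-L_g$, and define
$$A_g=\max\Big\{\sum_{h\in J}L_h:\ J\subset\{1,\dots,K_1\}\setminus\{g\},\ \sum_{h\in J}L_h\le F_g/2\Big\}.$$
Thus $A_g$ is the size of the smaller side in the most even split of the other rough subgroups. Set $D_g=2L_g-1+\kappa_g$, where
$$\kappa_g=\begin{cases}\sum_{h\ne g}(2L_h-t)_+&\text{in Model S},\\ \min(2A_g+1,F_g)&\text{in Model G with }t=1,\\ 0&\text{in Model G with }t\ge2.\end{cases}$$

**Theorem 1.** *Assume Conditions 1-3 and fix $\eta>0$. In either model, for every $g$ and $0\le d\le d_0$,*
$$c\,\Psi_{D_g}(n^{-1/2},d)\le\mathcal R_g\le C\,\Psi_{D_g}(n^{-1/2},d),$$
*where $c$ and $d_0$ may also depend on $\eta$. In particular, $\mathcal R_g\asymp n^{-1/(2D_g)}$ when $d=0$. For $\eta=0$, the same holds with $D_g$ replaced by $2L_g-1$. The estimator $\hat\theta$ attains the upper bound.*

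The exponent for $\eta=0$ is the classical one[5,6] and is included for comparison. The new quantity is $\kappa_g$. With one reader in Model S,
$$D_g=\sum_h(2L_h-1)=2K_2-K_1 .$$
The exponents of the separate rough subgroups therefore add up. The sum is only $K_1-1$ below the exponent $2K_2-1$ of an unlabeled mixture. The error-free exponent is recovered if and only if $t\ge2\max_{h\ne g}L_h$.

The next result allows the error bound to change with $n$.

**Theorem 2.** *Assume Conditions 1-3 and Model G with $t=1$. Define*
$$\rho_n=\min\big\{1,\max\big(d,(\sqrt n\,\eta)^{-1/D_g}\big)\big\},$$
*with $\rho_n=1$ if $\eta=0$. Uniformly over $0\le\eta\le\pi_0/16$ and $0\le d\le d_0$,*
$$\mathcal R_g\asymp\Psi_{2L_g-1}\big(n^{-1/2}\rho_n^{-\kappa_g},d\big).$$
*The estimator $\hat\theta$ attains the upper bound.*

Misreading thus reduces the effective sample size from $n$ to $n\rho_n^{2\kappa_g}$. When $d=0$, the error-free rate survives if and only if $\eta=O(n^{-1/2})$. For $d=0$ and $\eta\ge n^{-1/2}$, the rate is $\eta^{1/(2L_g-1)}(n\eta^2)^{-1/(2D_g)}$.

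For feature selection, the target is the family of supports $\mathcal A_g=\{\operatorname{supp}(\alpha_k):k\in\mathcal H_g\}$. Let $\Theta_b$ contain the parameters in $\Theta$ whose nonzero gene coefficients all have absolute value at least $b>0$.

**Corollary 1.** *In the setting of either theorem, let $\psi_n$ be its rate, and let constants have the same dependence as in that theorem.*

(1) *(Sufficient signal) Thresholding the entries of the $\hat\alpha_k$ at $b/2$ recovers $\mathcal A_g$ with probability at least $1-C\psi_n/b$, uniformly over $\Theta_b$.*

(2) *(Necessary signal) If $b\le c\psi_n$, every procedure fails to recover $\mathcal A_g$ with probability at least $1/3$ at some $\theta\in\Theta_b$.*

(3) *(Exact gene list) Part (2) and the lower bounds of both theorems remain valid when the procedure is given $\bigcup_{k=1}^{K_2}\operatorname{supp}(\alpha_k)$ and all the $\xi_g$.*

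These results do not contradict the theorem of Han et al, which asserts that a good local minimizer exists. They bound what any rule based on the data can guarantee, including any rule for choosing $\tau$ or choosing among local minimizers. Proofs are given in the Supporting Information below.

## 4 | EXAMPLES

A small example shows the mechanism. Among subjects read as subgroup 1, suppose that the effect of one gene has one of the two distributions
$$\tfrac18\delta_0+\tfrac68\delta_{2\lambda}+\tfrac18\delta_{4\lambda}\qquad\text{or}\qquad\tfrac12\delta_\lambda+\tfrac12\delta_{3\lambda},$$
where $\delta_x$ is a point mass. In the first, subgroup 1 has effects $\{0,2\lambda\}$, and the mass at $4\lambda$ consists of misread subjects. In the second, subgroup 1 has effects $\{\lambda,3\lambda\}$, and nobody is misread. The two disagree on whether the gene is inactive in some sub-subgroup, yet their first three moments coincide. Two distinct two-point distributions can share at most their first two.

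Table 1 lists exponents for several structures. The second and third rows have the same $K_1$, $K_2$, and $L_1$. Their Model G exponents differ because $(2,2)$ can be split evenly and $(1,3)$ cannot.

**TABLE 1** Values of $D_1$ for fixed $\eta>0$, with the error-free value for comparison. The rate at $d=0$ is $n^{-1/(2D_1)}$.

| $(L_1,\dots,L_{K_1})$ | No errors, or G with $t\ge2$ | G, $t=1$ | S, $t=1$ | S, $t=2$ | S, $t=3$ | S, $t=4$ |
|---|---|---|---|---|---|---|
| (2, 2) | 3 | 4 | 6 | 5 | 4 | 3 |
| (2, 2, 2) | 3 | 7 | 9 | 7 | 5 | 3 |
| (2, 1, 3) | 3 | 6 | 9 | 7 | 6 | 5 |
| (1, 1, 1) | 1 | 3 | 3 | 1 | 1 | 1 |

## 5 | DISCUSSION

The two kinds of prior knowledge in hierarchical heterogeneity analysis have very different values. In the fixed-dimensional setting studied here, an exact gene list affects only constants, whereas the reliability of the rough structure affects the exponent. Independent readings restore the exponent, and the number required depends on whether reading errors vary across molecular subtypes.

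These are worst-case statements about weak separation. For fixed $d>0$, all the rates are $n^{-1/2}$, and the loss appears in the factor $d^{1-D_g}$. We have not determined the sharp dependence on a vanishing $\eta$ in Model S. Other open cases include diverging dimension, dependent readers, and well-separated imaging coefficients, which would themselves carry information about the rough structure.

## SUPPORTING INFORMATION

Fix $g$ and drop it from $L_g,F_g,A_g,\kappa_g,D_g$. Sub-subgroups in $\mathcal H_g$ are called *own*, and all others are called *foreign*. We repeatedly use the divided difference formula
$$f[x_0,\dots,x_m]=\sum_{i=0}^m\frac{f(x_i)}{\prod_{l\ne i}(x_i-x_l)}=\frac{f^{(m)}(x_*)}{m!},\tag{S1}$$
where $x_*$ lies in the convex hull of the nodes. The coefficients alternate in sign along the ordered nodes, and the rightmost is positive.

### S1 | Sign changes and elimination

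The number of sign changes of a finitely supported signed measure on the line is counted along its nonzero masses, from left to right. The first lemma is a form of a classical argument,[17] related to the interpolation method of Wu and Yang.[6]

**Lemma 1.** *Let $\sigma$ be a finitely supported signed measure on $[-1,1]$ with at most $D$ sign changes, and let $0<s\le2$. Suppose that $|\int x^\nu d\sigma|\le\mu$ and that $f$ is smooth with $\sup_{[-1,1]}|f^{(\nu)}|\le s^{-\nu}$, for $0\le\nu\le D$. Then $|\int f\,d\sigma|\le e(2/s)^D\mu$.*

*Proof.* Let $m\le D$ be the number of sign changes. Choose points $z_1<\dots<z_m$, one between the two atoms at each change. Put $N_\nu(x)=\prod_{i\le\nu}(x-z_i)$. Then $N_m\,d\sigma$ has one sign, and $|\int N_\nu\,d\sigma|\le2^\nu\mu$. Newton's formula gives
$$f(x)=\sum_{\nu<m}f[z_1,\dots,z_{\nu+1}]N_\nu(x)+f[z_1,\dots,z_m,x]N_m(x).$$
Integrate and apply (S1), using the constant sign for the last term. This gives $|\int f\,d\sigma|\le\mu\sum_{\nu\le m}(2/s)^\nu/\nu!$. ∎

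The next lemma uses the readings to remove foreign atoms.

**Lemma 2.** *For $\theta,\theta'\in\Theta$, there are numbers $c_k,c_k'$ such that*
$$\sigma=\sum_kw_kc_k\delta_{\alpha_k}-\sum_kw'_kc'_k\delta_{\alpha'_k}$$
*has the following properties.*

(a) *$|\int\alpha^a\,d\sigma|\le K_1^t\Delta(\theta,\theta')$ for $|a|\le2K_2$.*

(b) *For own $k$, $c_k,c'_k\ge(1-2\eta)^t$. For foreign $k$, $|c_k|,|c'_k|\le(3\eta)^t$.*

(c) *Every one-dimensional projection of $\sigma$ has at most $D$ sign changes, and at most $2L-1$ if $\eta=0$.*

*Proof.* For reader $j$ and each $h\ne g$, select one of the $2L_h$ profiles $\Gamma_k^{(j)},\Gamma_k'^{(j)}$, $k\in\mathcal H_h$. Let $B$ be the $K_1\times K_1$ matrix with the selected profile in row $h$ and the unit vector $e_g^{\mathrm T}$ in row $g$.

The maximum absolute row sum of $I-B$ is at most $2\eta$, so $u_j=B^{-1}e_g$ exists. It is orthogonal to the selected profiles, and $u_j(g)=1$. Since $u_j-e_g=B^{-1}(e_g-Be_g)$, its other entries have absolute value at most $\eta/(1-2\eta)\le2\eta$. Its inner product with an own profile is therefore at least $1-2\eta$. Its inner product with a foreign profile has absolute value at most $3\eta$.

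Set $c_k=\prod_j\langle\Gamma_k^{(j)},u_j\rangle$, and define $c'_k$ likewise. This gives (b). Property (a) follows from
$$\int\alpha^a\,d\sigma=\sum_r\Big\{\prod_ju_j(r_j)\Big\}\{m_{r,a}(\theta)-m_{r,a}(\theta')\}.$$

For (c), note that selecting a profile makes the corresponding term of $\sigma$ vanish. We make the selections as follows.

*Model S.* In each foreign rough subgroup, let successive readers select different terms until none remain. At most $2L+\sum_{h\ne g}(2L_h-t)_+=D+1$ terms survive.

*Model G, $t\ge2$.* Reader 1 selects the profiles of $\theta'$, and reader 2 selects those of $\theta$. Only the $2L$ own terms survive. By (b), the same is true in either model when $\eta=0$.

*Model G, $t=1$.* Select the profiles of $\theta'$. At most $2L+F$ terms survive. Moreover, $c_k$ is constant within each foreign rough subgroup. Split these subgroups according to whether $c_k\ge0$. One side has total size at most $F/2$, and hence at most $A$. One of the two signs is therefore carried by at most $L+A$ terms, and so by at most $L+A$ atoms of any projection. The number of sign changes is at most $\min\{2(L+A),\,2L+F-1\}=D$. ∎

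### S2 | Upper bounds

**Proposition 1.** *Let $\theta,\theta'\in\Theta$, $\ell=\ell_g(\theta,\theta')$, and $\Delta=\Delta(\theta,\theta')$. Then*
$$\ell\max(\ell,d)^{D-1}\le C\Delta,\tag{S2}$$
*where $D$ may be replaced by $2L-1$ if $\eta=0$. If $0<\rho\le1$ and $\max(\ell,d)\le\rho$, then also*
$$\ell\max(\ell,d)^{2L-2}\le C\big(\Delta\rho^{-\kappa}+\eta^t\rho^{2L-1}\big).\tag{S3}$$

*Proof.* Assume $\ell>0$.

*Projection.* There is a unit vector $v$ such that $|v^{\mathrm T}(\alpha-\tilde\alpha)|\ge c_0\|\alpha-\tilde\alpha\|_2$ for all pairs among the $2K_2$ coefficient vectors, where $c_0=c_0(p,K_2)\in(0,1]$. Indeed, for small $c_0$, a uniformly random $v$ works with positive probability by a union bound.

Project along $v$. The two own sets then have Hausdorff distance $\bar\ell\in[c_0\ell,\ell]$, and the points of each parameter are separated by $\bar d=c_0d$. Write $\sigma$ for the projection of the measure in Lemma 2, and $\sigma_0$ for its own part. The moments of $\sigma$ up to order $D\le2K_2$ are at most $C\Delta$ in absolute value.

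Each own term has absolute mass at least $a_0=\pi_0(1-2\eta)^t$. Since $3\eta/(1-2\eta)\le4\eta\le\pi_0/4$, the foreign terms have total absolute mass at most
$$2(3\eta)^t\le a_0/2.\tag{S4}$$

*A test function.* Choose an own point $x_0$ of one parameter whose distance from the own set of the other parameter is $\bar\ell$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

If $\bar\ell\ge\bar d/4$, take $s=\bar\ell$ and $f(x)=\chi\{(x-x_0)/s\}$. This function vanishes at all own points of the other parameter. Hence $|\int f\,d\sigma_0|\ge a_0$, and (S4) gives $|\int f\,d\sigma|\ge a_0/2$.

If $\bar\ell<\bar d/4$, take $s=\bar d/2$ and $f(x)=\{(x-x_0)/s\}\chi\{(x-x_0)/s\}$. By separation, $f$ vanishes at every point of both parameters except the own point at distance $\bar\ell$ from $x_0$. There, $|f|=\bar\ell/s$.

In both cases, $c\max(\ell,d)\le s\le\max(\ell,d)\le2$, $|f^{(\nu)}|\le Cs^{-\nu}$ for $\nu\le D$, and
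$$\min\Big(\Big|\int f\,d\sigma\Big|,\Big|\int f\,d\sigma_0\Big|\Big)\ge c\,\ell/s.\tag{S5}$$
Lemma 1 gives $\ell/s\le C\Delta s^{-D}$, which proves (S2).

*Localization.* Let $T(x)=\tanh\{(x-x_0)/\rho\}$. For $0\le m\le2L-1$ and $\nu\le D$, the $\nu$th derivative of $T^m$ is bounded by $C\rho^{-\nu}$. Lemma 1 and the mass bound $2(3\eta)^t$ yield
$$\Big|\int T^m\,d\sigma_0\Big|\le C(\Delta\rho^{-D}+\eta^t).$$
These integrals are the moments of the image of $\sigma_0$ under $T$, which has at most $2L-1$ sign changes. Since $s\le\rho$, the function $f\circ T^{-1}$ is supported in $[-\tanh1,\tanh1]$, and its $\nu$th derivative is bounded by $C(\rho/s)^\nu$. Applying Lemma 1 to the image measure and using (S5) gives
$$\ell/s\le C(\rho/s)^{2L-1}(\Delta\rho^{-D}+\eta^t).$$
This proves (S3). ∎

**Proof of the upper bounds in Theorems 1 and 2.** The expectation of $Y_i^{|a|}\mathbb I\{R_i=r\}$ is a polynomial in $(X_i,Z_i)$ of degree at most $|a|$, with coefficients that do not depend on $i$. Its coefficient of $Z_i^a$ is $(|a|!/a!)\,m_{r,a}(\theta)$. These variables are independent across subjects and have bounded variances. By Condition 1, $\hat m_{r,a}$ is therefore unbiased with variance at most $C/n$.

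Step 2 gives $\Delta(\hat\theta,\theta)\le2\max_{r,a}|\hat m_{r,a}-m_{r,a}(\theta)|$. Thus $\Lambda=\max\{1,\sqrt n\,\Delta(\hat\theta,\theta)\}$ satisfies $\mathrm E\Lambda\le C$. The function $\Psi_D$ is increasing in its first argument, and $\Psi_D(My,d)\le M\Psi_D(y,d)$ for $M\ge1$. Hence (S2) gives
$$\ell:=\ell_g(\hat\theta,\theta)\le C\Lambda\Psi_D(n^{-1/2},d).$$
Taking expectations proves the upper bound in Theorem 1.

For Theorem 2, it suffices in the same way to show that
$$\ell\max(\ell,d)^{2L-2}\le C\Lambda n^{-1/2}\rho_n^{-\kappa}.$$
If $\max(\ell,d)\ge\rho_n$, this follows from (S2). Otherwise $\rho_n>d$, and the definition of $\rho_n$ implies $\eta\le n^{-1/2}\rho_n^{-D}$. The claim then follows from (S3) with $\rho=\rho_n$. ∎

### S3 | Lower bounds

We use Le Cam's two-point method[18] in the following form.

**Lemma 3.** *Let $\theta,\theta'\in\Theta$ have zero imaging coefficients and gene coefficients $\alpha_k=x_ke_1$, $\alpha'_k=x'_ke_1$. Suppose that each reading vector either has probability zero under both parameters or has probability at least $c_1$ under $\theta$. Suppose also that, for all $r$ and all smooth $\Phi$,*
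$$\Big|\sum_kw_k\Gamma_k(r)\Phi(x_k)-\sum_kw'_k\Gamma'_k(r)\Phi(x'_k)\Big|\le\beta\max_{0\le\nu\le2K_2}\sup_{[-1,1]}|\Phi^{(\nu)}|.\tag{S6}$$
*There is $c_2=c_2(c_1,K_2,M_0)>0$ such that, if $\beta\le c_2n^{-1/2}$, every test between $\theta$ and $\theta'$ errs with probability at least $1/3$ under one of them. In that case, $\mathcal R_g\ge\ell_g(\theta,\theta')/6$.*

*Proof.* Apply (S6) to $\Phi(x)=\varphi(y-Z_{i1}x)$, where $\varphi$ is the standard normal density. The two densities of $(R_i,Y_i)$ differ at $(r,y)$ by at most
$$C\beta(1+|y|)^{2K_2}e^{M_0|y|}\varphi(y).$$
For each possible $r$, the density under $\theta$ is at least $c_1e^{-M_0|y|-M_0^2/2}\varphi(y)$. The chi-squared divergence for one subject is thus at most $C\beta^2/c_1$, and the Kullback-Leibler divergence for the sample is at most $Cn\beta^2/c_1$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/3$. This proves the testing claim. The risk bound follows from the triangle inequality for $\ell_g$. ∎

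#### Construction 1: errors that depend on the sub-subgroup

The idea is to make the readers' profiles proportional to low-degree polynomials in the gene effect. A single divided difference then controls all reading vectors at once.

Let $\mathcal I$ be either $\{g\}$ or, when $\eta>0$, the set $\{g\}\cup\{h:2L_h>t\}$. Relabel so that $\mathcal I=\{1,\dots,m\}$, and put
$$N=2\sum_{h\in\mathcal I}L_h,\qquad D_{\mathcal I}=N-1-t(m-1).$$
For the first choice, $D_{\mathcal I}=2L-1$. For the second, $D_{\mathcal I}$ is the exponent of Model S. Until the final choice of scales, all comparison constants depend only on $K_2$ and $t$.

*Nodes.* Let $s_h=\zeta^{1/(2L_h-1)}$, with $\zeta>0$ small enough that $K_2s_h\le1/8$ for all $h\in\mathcal I$. For $0<\vartheta\le1/2$, cluster $h$ consists of the unprimed nodes $h+ks_h$ and the primed nodes $h+(k+\vartheta)s_h$, for $0\le k<L_h$. The $N$ nodes alternate between unprimed and primed.

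For a node $x$ in cluster $h$, taking the product over all other nodes gives
$$\omega(x):=\prod_{y\ne x}|x-y|^{-1}\asymp(\vartheta s_h^{2L_h-1})^{-1}=(\vartheta\zeta)^{-1}.$$
By (S1), every smooth $f$ satisfies
$$\sum_{x\text{ primed}}\omega(x)f(x)-\sum_{x\text{ unprimed}}\omega(x)f(x)=\frac{f^{(N-1)}(x_*)}{(N-1)!}\tag{S7}$$
for some $x_*\in[1,m+1]$.

*Profiles.* For distinct $l,h\in\mathcal I$, choose $z_{lh}\in\{h-s_h,\ h+L_hs_h\}$. Take the point on the side of cluster $h$ facing cluster $l$ if $|h-l|$ is even, and the other point if $|h-l|$ is odd. Define
$$Q_l(x)=\prod_{h\in\mathcal I\setminus\{l\}}\frac{x-z_{lh}}{l-z_{lh}},\qquad Q=\sum_{l\in\mathcal I}Q_l .$$
We have $Q_l(l)=1$, and an even number of zeros of $Q_l$ lie between cluster $l$ and any other cluster. Hence $Q_l$ is positive at every node. Moreover, $Q_l\asymp1$ on cluster $l$, and $Q_l\asymp s_h$ on cluster $h\ne l$. It follows that $Q\asymp1$ at every node.

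At node $x$, give every reader the profile $l\mapsto Q_l(x)/Q(x)$, supported on $\mathcal I$. The misreading probability is at most $C\max_hs_h$. Fix $\zeta$ so that this is at most $\eta$. If $m=1$, there is no misreading, and we instead fix $\zeta$ independently of $\eta$.

*Weights and coefficients.* The degree of $Q^t$ is at most $t(m-1)<N-1$. By (S7), the sum of $\omega Q^t$ has the same value $\Omega\asymp(\vartheta\zeta)^{-1}$ over the primed nodes and over the unprimed nodes.

Let $\theta$ use the unprimed nodes and $\theta'$ the primed nodes, with cluster $h$ forming rough subgroup $h$. For $0<\lambda\le1/(2K_2)$, assign to node $x$
$$\text{the weight }\ \frac N{2K_2}\cdot\frac{\omega(x)Q(x)^t}{\Omega}\qquad\text{and the coefficient }\ \lambda(x-g)e_1 .$$
The remaining $K_2-N/2$ sub-subgroups are identical under both parameters. They have weight $1/K_2$, are always read correctly, and have coefficients $\lambda(x-g)e_1$ for $x=-1,-2,\dots$.

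The weights sum to one. They are bounded below by a constant depending only on $K_2$ and $t$, and we take $\pi_*$ no larger than this constant. Under each parameter, the coefficients have norm at most one and are separated by at least $\lambda\zeta$.

*Indistinguishability.* Every possible reading vector has probability at least $c\zeta^t$. For $r\notin\mathcal I^t$, the left side of (S6) is zero. For $r\in\mathcal I^t$, it equals $N/(2K_2\Omega)$ times the absolute value of (S7) applied to
$$f(x)=\Phi\{\lambda(x-g)\}\prod_{j=1}^tQ_{r_j}(x).$$
The product is a polynomial of degree $t(m-1)$ with bounded coefficients. In the Leibniz expansion of $f^{(N-1)}$, every nonzero term therefore differentiates $\Phi$ at least $D_{\mathcal I}$ times. So (S6) holds with $\beta=C\vartheta\lambda^{D_{\mathcal I}}$.

*Choice of scales.* For $d\le\zeta/(2K_2)$, set
$$\lambda=\max\Big\{\frac d\zeta,\ \frac{n^{-1/(2D_{\mathcal I})}}{2K_2}\Big\},\qquad\vartheta=c_3n^{-1/2}\lambda^{-D_{\mathcal I}}.$$
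For a small constant $c_3$, we have $\vartheta\le1/2$, both parameters belong to Model S, and Lemma 3 applies. Their distance is
$$\ell_g(\theta,\theta')=\lambda\vartheta s_g\asymp n^{-1/2}\lambda^{1-D_{\mathcal I}}\asymp\Psi_{D_{\mathcal I}}(n^{-1/2},d),$$
with constants that now also depend on $\zeta$ and $M_0$.

The second choice of $\mathcal I$ proves the lower bound of Theorem 1 for Model S. The choice $\mathcal I=\{g\}$ has perfect readers, so both parameters also belong to Model G. It proves the lower bound for $\eta=0$ and for Model G with $t\ge2$. It also proves the lower bound of Theorem 2 when $\eta\le n^{-1/2}$, since then $\rho_n=1$.

#### Construction 2: errors that depend only on the rough subgroup

Consider Model G with $t=1$, $\eta>n^{-1/2}$, and $d\le1/K_2$. Write $\rho=\rho_n$ and $\psi=\Psi_{2L-1}(n^{-1/2}\rho^{-\kappa},d)$. Here $\rho\ge(\sqrt n\,\eta)^{-1/D}$, so
$$\psi\max(\psi,d)^{2L-2}=n^{-1/2}\rho^{-\kappa}\le\eta\rho^{2L-1}.\tag{S8}$$
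In particular, $\psi\le\rho$. For a constant $0<c_4\le1/(2K_2)$, put
$$\ell=c_4\psi,\qquad s=\max(d,\psi/K_2),\qquad\lambda=\max(d,\rho/K_2).$$
Then $2\ell\le s\le\lambda\le1/K_2$, $s\asymp\max(\psi,d)$, and $\lambda\asymp\rho$. Comparison constants in this construction depend only on $K_2$.

*Nodes.* The own nodes are $ks$ and $ks+\ell$, for $0\le k<L$. The foreign nodes are $y_j=(L+j)\lambda$, for $1\le j\le F$. All lie in $[0,1]$.

For $\kappa\le j\le F$, let $\sigma_j$ be the signed measure representing the divided difference on the own nodes together with $y_1,\dots,y_{\kappa-1},y_j$. This uses $2L+\kappa=D+1$ nodes. Define
$$\sigma=\ell s^{2L-2}\lambda^\kappa\sum_{j=\kappa}^F\sigma_j .$$
A node has the same sign in every $\sigma_j$ that contains it, so there is no cancellation. By (S1), each own node has absolute mass of order one. Each foreign node has absolute mass of order $\ell s^{2L-2}/\lambda^{2L-1}$, which is at most $Cc_4\eta$ by (S8). Equations (S1) and (S8) also give
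$$\Big|\int\Phi\,d\sigma\Big|\le Cc_4n^{-1/2}\sup_{[-1,1]}|\Phi^{(D)}|.\tag{S9}$$
Taking $\Phi=1$ shows that the positive and negative parts $\sigma^+$ and $\sigma^-$ have the same total mass $M\asymp1$.

*Assignment to rough subgroups.* The nodes $ks$ all have one sign, and the nodes $ks+\ell$ have the other. The negative foreign nodes are $y_{\kappa-1},y_{\kappa-3},\dots$, so there are $\lfloor\kappa/2\rfloor$ of them. This number equals $A$, because either $\kappa=2A+1$ or $\kappa=F=2A$.

By the definition of $A$, we can distribute the foreign nodes so that each subgroup $h\ne g$ receives $L_h$ nodes, all of the same sign. Let $\mu_h$ be the restriction of $|\sigma|$ to these nodes, and let $M_h$ be its total mass.

*The two parameters.* Identify node $x$ with the coefficient $xe_1$. Under $\theta^\pm$, subgroup $g$ consists of the own nodes of sign $\pm$. Specify the joint law of the reading and the node as follows:

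- The reading is uniform on $\{1,\dots,K_1\}$.
- Given reading $g$, the node has law $\sigma^\pm/M$.
- Given reading $h\ne g$, the node has law $\mu_h/M_h$.

Subjects in subgroup $g$ are never misread. Under $\theta^\pm$, a subject in a foreign subgroup $h$ of sign $\pm$ is read as $g$ with probability
$$\frac{M_h}{M_h+M}\le Cc_4\eta,$$
whatever its sub-subgroup, and is otherwise read correctly. Subjects in the other foreign subgroups are never misread.

All weights are bounded below by a constant depending only on $K_2$, and we take $\pi_*$ no larger than this constant as well. Under each parameter, the coefficients are separated by at least $s\ge d$. For small $c_4$, both parameters therefore belong to Model G.

By (S9), Lemma 3 applies with $c_1=1/K_1$ once $c_4$ is small enough. Since $\ell_g(\theta^+,\theta^-)=c_4\psi$, the proof of Theorem 2 is complete. ∎

### S4 | Remaining proofs

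**Completion of Theorem 1.** Only the lower bound for Model G with $t=1$ and fixed $\eta>0$ remains. In this case, $\rho_n\asymp\bar\rho:=\max\{d,n^{-1/(2D)}\}$, with constants depending on $\eta$. The number $\bar\psi=\Psi_D(n^{-1/2},d)$ satisfies $\max(\bar\psi,d)=\bar\rho$. Consequently,
$$\bar\psi\max(\bar\psi,d)^{2L-2}=n^{-1/2}\bar\rho^{-\kappa}.$$
The rate in Theorem 2 is therefore of order $\bar\psi$, as required. ∎

**Proof of Corollary 1.** Suppose that $\ell_g(\hat\theta,\theta)<b/2$. Every true vector of subgroup $g$ is then at distance less than $b/2$ from an estimated one, and conversely. After thresholding, the two vectors in each such pair have the same support. Markov's inequality proves (1).

In both constructions, subgroup $g$ contains the zero vector under exactly one of the two parameters, so the families $\mathcal A_g$ differ. Every nonzero coefficient has absolute value at least the distance $\ell_g$ between the two parameters, which is at least $c\psi_n$. Both parameters thus belong to $\Theta_b$ when $b\le c\psi_n$, and Lemma 3 proves (2).

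Finally, under every parameter constructed, the imaging coefficients vanish and the union of all supports is $\{1\}$. Revealing these does not help to distinguish the two parameters in a pair. This proves (3). ∎
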